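# The Price of Hierarchy in Causal DAG Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal DAG can be summarized by contracting nodes until $k$ clusters remain. The information lost is measured by the number of edges added in the canonical causal DAG. In the CaGreS algorithm of Zeng et al., $k$ only determines when merging stops, so the summaries for all $k$ are nested. This paper determines the best worst-case guarantee available to any method with this property, even with unlimited computation.

At equal size, the best merge sequence loses a factor $\Theta(n)$ against the optimal summary on $n$-node DAGs. The factor is $\Theta(n^{1/3})$ when the in-degree is bounded by a constant $d\ge2$. At equal loss, one sequence can match every optimal $k$-node summary using $k^4$ clusters, and the exponent 4 cannot be lowered even at maximum degree three. We also obtain tight bounds for the best of any fixed number of sequences. The lower bounds are unconditional. The upper bounds are existence results.

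## 1 Introduction

Causal conclusions depend on a causal DAG, and large DAGs are hard to inspect. Zeng et al. [1] therefore propose to replace a DAG by an acyclic quotient with at most $k$ nodes. Their algorithm, CaGreS, repeatedly contracts the pair of clusters that adds the fewest edges to the canonical causal DAG. They leave open the design of algorithms with guarantees. They also suggest choosing $k$ by halting before a merge loses too much information.

Both questions invite improvements that keep the merging loop, such as better merge scores, lookahead, restarts, or a better stopping rule. Such a method must use one sequence of merges for every resolution. Two obstacles arise.

**Example 1.** Two pipelines run a filter and a join in opposite orders, giving edges $F\to J$ and $J'\to F'$. We may form the cluster $\{F,F'\}$ or the cluster $\{J,J'\}$, but forming both creates a cycle. A merge that helps at one resolution can thus rule out a merge needed at another. ∎

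**Example 2.** Suppose variables are indexed by $k_1$ regions and $k_2$ products. A coarse summary should group them by region, and a finer one by product. A sequence that ends by grouping regions can separate the products only while it has $k_1k_2$ clusters. ∎

We determine how much these obstacles can cost, and make three contributions.

**Loss at Equal Size.** For fixed $p$, the best $p$ merge sequences have worst-case ratio $\Theta(n^{2/(p+1)})$ on general DAGs. The ratio is $\Theta(n^{1/(p+2)})$ for any fixed in-degree bound $d\ge2$ (Section 4).

**Size at Equal Loss.** With $p$ sequences, $k^{\alpha_p}$ clusters suffice to match the optimal $k$-node summary, where
$$\alpha_p=\frac{(p+1)^{1+1/p}}{p},\qquad \alpha_1=4,\quad \alpha_2\approx2.598 .$$
Every smaller exponent incurs a loss ratio polynomial in $n$ on some DAGs of maximum degree three (Section 5).

**Randomization.** Randomizing a single sequence does not change the rates at equal size. At equal loss, it improves the optimal expected exponent from $4$ to $e$ (Sections 4 and 5).

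## 2 Background

Let $G=(V,E)$ be a DAG with $n$ nodes.

**Summary DAGs.** A *summary* is a partition $P$ of $V$ into clusters whose quotient is acyclic. The quotient has an edge $A\to B$ between distinct clusters whenever $G$ has an edge from $A$ to $B$.

**The Canonical Causal DAG.** Two distinct nodes are *joined* by $P$ if their clusters are equal or adjacent. The joined pairs are the adjacencies of the canonical causal DAG, which encodes the same conditional independences as the summary [1, Theorem 4.1].

**Loss.** A joined pair is *lost* if it is nonadjacent in $G$. Let $L(P)$ be the number of lost pairs, and let
$$\mathrm{OPT}(k)=\min\{L(P): P\text{ is a summary},\ |P|\le k\}.$$
This is the count of added edges that guides CaGreS and is reported in the experiments of [1]. Two nodes of a DAG can be $d$-separated exactly when they are nonadjacent. Hence $L(P)$ counts the pairs that can be separated in $G$ but not after summarization.

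## 3 Problem Formulation

**Definition 1 (Merge Sequence).** A *merge sequence* is a list of summaries $P_n,\dots,P_1$ with $|P_k|=k$, each obtained from the previous one by merging two clusters. For a family $\mathcal F$ of merge sequences and a real $k\ge1$, let $L_{\mathcal F}(k)$ be the least loss of a summary that occurs in $\mathcal F$ and has at most $k$ clusters.

**Lemma 3.1.**

(a) If a summary $Q$ refines a summary $P$, every pair joined by $Q$ is joined by $P$. Thus $L(Q)\le L(P)$.

(b) The common refinement of summaries is a summary.

(c) For any chain of summaries under refinement, some topological order of $G$ makes all their clusters intervals. The chain extends to a merge sequence.

In particular, a cluster meets any directed path in a contiguous subpath.

Call an algorithm *hierarchical* if, once its random choices are fixed, its outputs for all $k$ form a chain. CaGreS is hierarchical because $k$ occurs only in its loop condition [1, Algorithm 1]. We disregard its optional semantic constraint. Taking the best of $p$ runs corresponds to a family of $p$ sequences.

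**Problem 1 (Equal Size).** Find the least $\rho$, denoted $\mathrm{price}_p(G)$, for which some family of $p$ sequences satisfies $L_{\mathcal F}(k)\le\rho\,\mathrm{OPT}(k)$ for all $k$.

**Problem 2 (Equal Loss).** Find the least $\alpha$ for which every DAG has a family of $p$ sequences satisfying $L_{\mathcal F}(k^\alpha)\le\mathrm{OPT}(k)$ for all $k$.

Problem 2 describes an ideal stopping rule, which returns the smallest available summary that meets a loss budget.

## 4 Merge Sequences at Equal Size

**Theorem 4.1.** Fix $p\ge1$ and $d\ge2$. The maximum of $\mathrm{price}_p(G)$ is

(a) $\Theta(n^{2/(p+1)})$ over DAGs with at most $n$ nodes;

(b) $\Theta(n^{1/(p+2)})$ over DAGs with at most $n$ nodes and in-degree at most $d$.

The constants depend only on $p$ and $d$.

**Corollary 4.2.** Every hierarchical algorithm, including CaGreS, has worst-case expected approximation ratio $\Omega(n)$. On DAGs of in-degree at most two, its ratio is $\Omega(n^{1/3})$.

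**Proof Intuition for Theorem 4.1.** We extend Example 1 to two paths that run through $p+1$ stages in opposite orders. A topological order can interleave the two copies of at most one stage, so $p$ sequences miss some stage.

Each stage contains *hubs* that are expensive to merge with their neighbors on the path. At the resolution assigned to that stage, there are enough clusters to set the hubs apart only if corresponding hubs of the two copies share clusters.

For the upper bounds, each sequence passes through one optimal summary. The losses of these summaries are bounded by geometrically spaced thresholds. Appendix A.2 gives the proofs.

## 5 Merge Sequences at Equal Loss

The examples behind Theorem 4.1 exploit a tight budget. One might hope that a constant factor more clusters would always repair the loss. The next theorem rules this out.

**Theorem 5.1.** Fix $p\ge1$.

(a) Every DAG has a family $\mathcal F$ of $p$ merge sequences with $L_{\mathcal F}(k^{\alpha_p})\le\mathrm{OPT}(k)$ for all $k$.

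(b) For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for infinitely many $n$, some $n$-node DAG of maximum total degree three has the following property. For every family $\mathcal F$ of $p$ merge sequences, some $k\ge n^\gamma$ satisfies
$$L_{\mathcal F}(k^{\alpha_p-\varepsilon})>n^{\gamma}\,\mathrm{OPT}(k).$$

For a single sequence, let $\sigma(k)$ be the least size of a summary in it with loss at most $\mathrm{OPT}(k)$.

**Theorem 5.2.** Every DAG has a random merge sequence with $\mathbb E\ln\sigma(k)\le e\ln k$ for all $k$. For every $\beta<e$, there is a DAG of maximum total degree three on which every random merge sequence has $\mathbb E\ln\sigma(k)>\beta\ln k$ for some $k\ge2$.

**Proof Intuition.** Common refinement makes optimal summaries nested, and at worst multiplies their sizes. After taking logarithms, choosing which summaries to refine becomes the online bidding problem [9].

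The lower bound must exclude every other way of combining summaries. We give each variable $J$ independent coordinates, where grouping by coordinate $j$ is a good summary at the $j$th resolution. Edges are defined by hashing. A second-moment argument shows that any comparably good summary nearly determines, for most cause variables, some coordinate of index at least $j$. Refinement keeps the coordinates already determined, so their sizes multiply. Appendix A.3 gives the proofs.

## 6 Related Work

**Summary Causal DAGs.** The objective and the greedy algorithm are due to Zeng et al. [1], who give no approximation bounds. Anand et al. [2] study identification in cluster DAGs. Tikka et al. [3] and Nykänen et al. [4] study clusterings that preserve identifiability. Madaleno et al. [5] study the lattice of acyclic coarsenings and its refinement chains. Lemma 3.1 collects elementary facts of this kind and is not claimed as new. We know of no earlier bounds on the cost of nesting for the objective of [1].

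**Hierarchical Clustering.** For standard metric objectives, one hierarchy is within a constant factor of optimal at every level [6, 7]. Geometric cost thresholds are a standard tool there. Arutyunova and Röglin [8] show that the price of hierarchy is exactly $4$ for $k$-center and $3+2\sqrt2$ for diameter. In our setting it is polynomial in $n$.

**Online Bidding.** The closest work to Section 5 is that of Chrobak et al. [9], who obtain optimal size *factors* $4$ and $e$ for incremental medians. We follow their plan of reducing to and from bidding. Their hard instance also has one coordinate per bid.

A partition, however, can use a coordinate partially, mix coordinates, or treat different variables differently. Lemmas A.7–A.9 handle these possibilities on a DAG of degree three. The constant $\alpha_p$ is the optimal acceleration ratio for contract algorithms on $p$ processors [10, 11]. We use a standard pairwise independent hash family, an idea going back to [12].

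## 7 Conclusions & Limitations

No change to the merge score or stopping rule of a hierarchical algorithm can improve on the rates above. Better guarantees require merges that depend on the target size, or more sequences.

Our results concern added edges, rather than maximality in the implication order also studied in [1]. The upper bounds use optimal summaries and are not polynomial-time algorithms. The lower bounds are asymptotic worst-case examples and do not predict performance on small datasets. The examples for Theorem 4.1(b) have unbounded out-degree. For bounded total degree, Theorem 5.1(b) gives a polynomial price at equal size, but we do not determine its exponent.

## A Proofs

### A.1 Proofs for Section 3

*Proof of Lemma 3.1.* Equal or adjacent clusters remain equal or adjacent after merging, which gives (a).

Given summaries $P^1,\dots,P^s$, number the clusters of each topologically. Sort the nodes lexicographically by their cluster numbers in $P^1,\dots,P^s$, breaking ties by a topological order of $G$. No cluster number decreases along an edge, so the result is a topological order. For every $i$, the cells of the common refinement of $P^1,\dots,P^i$ are intervals. Every partition of a topological order into intervals is a summary, which gives (b).

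For (c), list the chain from coarsest to finest and use this order. Starting from singletons, delete the interval boundaries one at a time, passing through each member of the chain. ∎

### A.2 Proofs for Section 4

#### Upper bounds

Let $t$ be the least $k$ with $\mathrm{OPT}(k)=0$, and fix a lossless summary $Z$ with $t$ clusters, called *atoms*. Every atom is a clique. Between two atoms, either no edge is present or all edges are present in one direction.

**Lemma A.1.** For every $k$, $\mathrm{OPT}(k)$ is attained by a summary that $Z$ refines.

*Proof.* Take an optimal $P$. Choose a uniform representative of each atom independently, and move the atom to its representative's cluster. The new quotient is a subgraph of the old one, so it is acyclic.

Pairs between nonadjacent atoms $U,W$ are now lost only if their representatives were joined by $P$. The expected number of such pairs is therefore at most the number that $P$ loses between $U$ and $W$. Hence some choice has loss at most $L(P)$. ∎

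For $\rho\ge1$ and $0\le i\le p$, let $k_i$ be the least $k$ with $\mathrm{OPT}(k)\le n^2/\rho^i$. Note that $k_0=1$. Let $R_i$ attain $\mathrm{OPT}(k_i)$ as in Lemma A.1. Take any family whose $i$th sequence contains $Z$ and $R_i$, for $1\le i\le p$.

If $k_{i-1}\le k<k_i$, then $L_{\mathcal F}(k)\le n^2/\rho^{i-1}<\rho\,\mathrm{OPT}(k)$. Hence
$$L_{\mathcal F}(k)\le\begin{cases}\rho\,\mathrm{OPT}(k)&\text{if }k<k_p,\\ n^2/\rho^p&\text{if }k\ge k_p,\\ 0&\text{if }k\ge t.\end{cases}\tag{1}$$

*Upper bound in Theorem 4.1(a).* Take $\rho=n^{2/(p+1)}$. Then $n^2/\rho^p=\rho$, and $\mathrm{OPT}(k)\ge1$ for $k<t$. The bound follows from (1). ∎

Now let the in-degree be at most $d$. Then $|E|\le dn$, atoms have at most $d+1$ nodes, and $t\ge n/(d+1)$.

**Lemma A.2.** We have $\mathrm{OPT}(k)\ge(t-k)/4$. For $k\le7t/8$, we also have $\mathrm{OPT}(k)=\Omega(n^2/k)$.

*Proof.* Write an optimal summary as intervals, and insert boundaries on both sides of each endpoint of each lost pair. By Lemma 3.1(a), the result is lossless. Thus $t\le k+4\,\mathrm{OPT}(k)$.

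Counting pairs inside clusters gives $n^2/(2k)\le\mathrm{OPT}(k)+(d+1)n$. For $k\le7t/8$, the first claim gives $n=O(\mathrm{OPT}(k))$, and the second claim follows. ∎

**Lemma A.3.** If $Z$ refines a summary $R$ with $|R|\le t/4$, then some merge sequence containing $Z$ and $R$ satisfies

(i) $L(P_k)=O(t-k)$ for $7t/8\le k\le t$;

(ii) $L(P_k)=O(n^3/k^2)$ for $2|R|\le k\le t$.

*Proof.* Choose a topological order in which the atoms and the clusters of $R$ are intervals. Number the boundaries between atoms $1,\dots,t-1$. Call a boundary *free* if it is not a boundary of $R$.

Starting from $Z$, delete the free boundaries in increasing order of the largest power of two dividing their number. Among the odd ones, proceed in increasing order of *load*, the number of edges incident to the two neighboring atoms. Delete the boundaries of $R$ last.

There are at least $t/4$ odd free boundaries. Their pairs of atoms are disjoint, so their loads sum to at most $2dn$. If $t-k\le t/8$, the first $t-k$ loads thus sum to $O(t-k)$. At this point all clusters have at most $2d+2$ nodes. Each lost pair lies inside a merged cluster or between a merged cluster and an adjacent cluster. This proves (i).

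For $2|R|\le k\le t$, at least $k/2$ free boundaries remain. Let $2^s$ be the largest power of two dividing all their numbers. Then $t/2^s\ge k/2$, and every boundary divisible by $2^{s+1}$ remains. Each cluster therefore has at most $4t/k$ atoms, hence $O(n/k)$ nodes. There are $k$ clusters and at most $dn$ adjacent pairs of clusters, which proves (ii). ∎

*Upper bound in Theorem 4.1(b).* Take $\rho=n^{1/(p+2)}$. We may assume $n$ is large, since any sequence through $Z$ has ratio at most $n^2$.

Cutting a topological order into $k$ nearly equal intervals gives $\mathrm{OPT}(k)\le(k+dn)(2n/k)^2$. Hence
$$k_p=O(\sqrt{n\rho^p})=O(\rho^{p+1})=o(t).$$
Choose the $p$th sequence by Lemma A.3 with $R=R_p$.

For $k\ge7t/8$, the ratio is constant by Lemmas A.2 and A.3(i). For $k<k_p$, apply (1). For the remaining $k$, we have $\mathrm{OPT}(k)=\Omega(n^2/k)$, and there are two cases.

- If $k\le\max(2k_p,\rho^{p+1})$, then (1) gives ratio $O(k/\rho^p)=O(\rho)$.
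- Otherwise, Lemma A.3(ii) gives ratio $O(n/k)=O(\rho)$. ∎

#### Lower bounds

Put $q=p+1$. Both constructions contain, for each *stage* $i\in[q]$, two copies $C_i,C_i'$ of a directed path. The copies are concatenated into two disjoint directed paths
$$X=C_1C_2\cdots C_q,\qquad X'=C_q'C_{q-1}'\cdots C_1'.$$
All other edges end outside $X\cup X'$. So for any one stage, some topological order runs through its two copies in lockstep.

Stage $i$ is *separated* in a topological order if one of its copies ends before the other begins. At most one stage is not separated. Indeed, if $i<j$ were two such stages, then
$$\text{start}(C_i')<\text{end}(C_i)<\text{start}(C_j)<\text{end}(C_j')<\text{start}(C_i').$$

Call a summary *$i$-separated* if it consists of intervals of a topological order in which stage $i$ is separated. Lemma 3.1(c) gives:

$(*)$ In any merge sequence, all summaries are $i$-separated for every stage $i$, with at most one exceptional stage.

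**Lemma A.4.** For every integer $b\ge2$, there are a DAG with $\Theta(b^q)$ nodes and budgets $K_1,\dots,K_q$ such that $\mathrm{OPT}(K_i)=O(b^{2i-2})$, while every $i$-separated summary with at most $K_i$ clusters has loss at least $b^{2i}$.

*Proof.* **Construction.** We first define a weighted base DAG. Put $g_i=q+3+\sum_{j<i}(4g_j+2)$. Each copy of stage $i$ has $2g_i+1$ nodes, alternately *spacers* and *hubs*, beginning and ending with a spacer.

- For $i\ge2$, hubs have weight $b^{i-2}$ and spacers have weight $b^i$.
- In stage 1, all weights are 1. A sink of weight $b^2$ is a child of all stage-1 hubs.
- Each stage also has its own sink of weight $b^q$, which is a child of every node in both copies.

Replace each base node of weight $w$ by a complete DAG on $w$ nodes. Replace each base edge by all edges between the corresponding sets, in the same direction. Statement $(*)$ still holds. Let $N$ be the number of base nodes, which depends only on $q$, and put $K_i=N-g_i$.

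**A good summary.** Use one cluster per base node, and merge corresponding hubs of $C_i$ and $C_i'$. The lockstep order shows that this is a summary. Merged hubs have the same sinks as children. Lost pairs therefore lie only between two stage-$i$ hubs or between a stage-$i$ hub and spacer. The loss is $O(b^{2i-2})$.

**Separated summaries.** Let $P$ be $i$-separated with $|P|\le K_i$. Choose a uniform representative of each base node independently. Let $W$ be the sum of the weight products over nonadjacent base pairs whose representatives are joined. Then $\mathbb EW=L(P)$, so it suffices to show that $W\ge b^{2i}$ for every choice.

By the choice of $g_i$, the paths of stages $i,\dots,q$ contain $K_i+2$ representatives. We distinguish three cases among these representatives.

1. Two of them, in stages $j<j'$, share a cluster. The second is then joined to the stage-$j$ sink of weight $b^q$. This contributes at least $b^{j'-2}b^q\ge b^{2i}$.
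2. Two of them, in one stage $j>i$, share a cluster. If both are spacers, they contribute $b^{2j}$. Otherwise one is a hub, and one of its two neighboring spacers is neither equal nor adjacent to the other node. That spacer and the other node contribute at least $b^{2j-2}\ge b^{2i}$.
3. All sharing occurs within stage $i$. List the stage-$i$ representatives in the order witnessing separation. At least two consecutive pairs share a cluster, and only one consecutive pair straddles the two copies. So some hub shares a cluster with a neighboring spacer. For $i\ge2$, this spacer is joined to the hub's other neighboring spacer. For $i=1$, it is joined to the sink of the hubs. Either pair contributes $b^{2i}$. ∎

**Lemma A.5.** For every integer $a>16q$, put $\Lambda=384q^3a^{q+1}$. There are a DAG with $(2q+1)\Lambda$ nodes and in-degree at most two, and budgets $K_1,\dots,K_q$, such that
$$\mathrm{OPT}(K_i)\le(26q+2)\Lambda^2/a^i,$$
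while every $i$-separated summary with at most $K_i$ clusters has loss at least $\Lambda^2/(32a^{i-1})$.

*Proof.* **Construction.** Each $C_i$ and $C_i'$ has $\Lambda$ nodes. Add a further directed path $Y$ with $\Lambda$ nodes. Put $h_i=2qa^i$ and $K_i=3h_i$. For each stage $i$, do the following.

- Divide each copy into $h_i$ equal subpaths, called *teeth*. The *hub* of a tooth is its node in position $\Lambda/(2h_i)$.
- Divide $Y$ into $a^{i-1}$ equal subpaths, called *windows*. Divide each window into $96qa$ equal subpaths, called *slots*.
- In each copy, assign the $m$th group of $2qa$ consecutive teeth to the $m$th window.
- Give every hub one child in each slot of its window. Use distinct children, at positions of $Y$ congruent to $i$ modulo $q$.

The last step is possible because a window has $4qa$ hubs and a slot has at least $4q^2a$ nodes. Each node of $Y$ has at most one hub as a parent. So the in-degree is at most two, and there are at most $\Lambda$ edges from hubs to $Y$.

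**A good summary.** Run stage $i$ in lockstep. Pair corresponding hubs, and merge corresponding hub-free stretches of the two copies. This gives $2h_i+1$ clusters. Divide every other copy, and $Y$, into $a^i$ equal segments. Then split segments so that every hub of a stage $j<i$ is a singleton.

The number of clusters is at most
$$2h_i+1+(2q-1)a^i+16qa^{i-1}\le3h_i,$$
and each has at most $s=\Lambda/a^i$ nodes. We count the joined pairs.

- Pairs inside clusters contribute at most $3h_is^2$.
- Each of $X,X',Y$ creates fewer than $3h_i$ quotient edges. Together they contribute at most $9h_is^2$.
- For $j>i$, hubs in the $m$th segment of a stage-$j$ copy have all their children in $Y$ in its $m$th segment. These edges contribute at most $2qa^is^2=h_is^2$.
- For $j\le i$, hubs lie in clusters of size at most two. Their edges to $Y$ contribute at most $2\Lambda s$.

The total is at most $(26q+2)\Lambda^2/a^i$.

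**Separated summaries.** Let $P$ be $i$-separated with $|P|\le3h_i$. Call a path edge *cut* if its ends lie in different clusters. Since one copy precedes the other, $C_i$ and $C_i'$ together have fewer than $3h_i$ cut edges.

Thus at least $h_i/2$ of their $2h_i$ teeth contain at most one cut edge. In such a tooth, the hub's cluster contains the first or the last node. It therefore contains at least $\Lambda/(2h_i)$ nodes of the tooth.

The path $Y$ also has fewer than $3h_i$ cut edges. At most $a^{i-1}/8$ stage-$i$ windows contain more than $48qa$ of them, and these windows account for at most $h_i/4$ teeth.

At least $h_i/4$ teeth therefore have at most one cut edge and a window in which at least half the slots are uncut. Each uncut slot lies in one cluster and contains a child of the hub. All its nodes are thus joined to the nodes of the tooth in the hub's cluster. The number of joined pairs is at least
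$$\frac{h_i}{4}\cdot\frac{\Lambda}{2h_i}\cdot\frac{\Lambda}{2a^{i-1}}=\frac{\Lambda^2}{16a^{i-1}}.$$
Finally, $|E|\le2(2q+1)\Lambda$ is less than half of this number. ∎

*Lower bounds in Theorem 4.1, and Corollary 4.2.* There are $p+1$ stages. By $(*)$, for any $p$ sequences there is a stage $i$ such that all their summaries are $i$-separated. At budget $K_i$, Lemma A.4 gives ratio $\Omega(b^2)$ and Lemma A.5 gives ratio $\Omega(a)$. Taking $b$ and $a$ as large as $n$ permits gives $\Omega(n^{2/(p+1)})$ and $\Omega(n^{1/(p+2)})$.

For the corollary, take $q=2$ and extend the algorithm's outputs to a merge sequence. For one of the two stages $i$, all its summaries are $i$-separated with probability at least $1/2$. The same bounds follow in expectation. ∎

### A.3 Proofs for Section 5

#### Upper bounds

*Proof of Theorem 5.1(a).* Put $y=(p+1)^{1/p}$. For $i\in\mathbb Z$, let $R_i$ be an optimal summary with at most $\exp(y^i)$ clusters. It has one cluster for all sufficiently negative $i$.

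Let $Q_i$ be the common refinement of $R_i,R_{i-p},R_{i-2p},\dots$. The $Q_i$ in each residue class modulo $p$ form a chain, which extends to a merge sequence.

The case $k=1$ is trivial. For $k\ge2$, take the least $i$ with $y^i\ge\ln k$. Then $L(Q_i)\le L(R_i)\le\mathrm{OPT}(k)$, and
$$\ln|Q_i|\le\frac{y^i}{1-y^{-p}}\le\frac{y}{1-y^{-p}}\ln k=\alpha_p\ln k.\qquad∎$$

*Upper bound in Theorem 5.2.* Use the same construction with one chain, replacing $y^i$ by $e^{i+U}$ for $U$ uniform in $[0,1)$. The first such number that is at least $\ln k$ has expectation $(e-1)\ln k$. Summing the geometric series multiplies this by $e/(e-1)$. ∎

#### Online bidding

A *bid set* is a set $S\subseteq[J]$ containing $J$. For $j\in[J]$, let $\mathrm{pay}(S,j)$ be the sum of the elements of $S$ up to and including the first one that is at least $j$.

**Lemma A.6.**

(a) For every $\alpha<\alpha_p$ there is $J$ such that, for any bid sets $S_1,\dots,S_p$, some $j$ has $\mathrm{pay}(S_i,j)>\alpha j$ for all $i$.

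(b) For every $\beta<e$ there is $J$ such that every random bid set has $\mathbb E\,\mathrm{pay}(S,j)>\beta j$ for some $j$.

Part (b) is [9, Theorem 4(b)]. Part (a) is a finite form of the bound in [10, 11]. We prove it for completeness, adapting the argument of [9, Lemma 3].

*Proof of (a).* Suppose $\min_i\mathrm{pay}(S_i,j)\le\alpha j$ for all $j$. The *time* of a bid $b\in S_i$ is $\mathrm{pay}(S_i,b)$. Put $b_0=0$. While $b_{m-1}<J$, choose a bid $b_m>b_{m-1}$ of least time $c_m$ among all the sets.

The $c_m$ are nondecreasing, and $m\le b_m\le c_m\le\alpha(b_{m-1}+1)$. In particular, the number of chosen bids tends to infinity with $J$.

Put $B_m=b_1+\dots+b_m$. Among the first $m$ chosen bids, those from one set sum to at most the time of the last of them. Hence, for $m>p$,
$$B_m\le c_m+\dots+c_{m-p+1}\le\alpha(B_{m-1}-B_{m-p-1}+p).$$
Fix $\alpha'\in(\alpha,\alpha_p)$. Since $b_m\ge m$, there is $m_0$, independent of $J$, such that for $m\ge m_0$ the ratios $z_m=B_m/B_{m-1}$ satisfy
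$$z_m\le\alpha'\left(1-\frac1{z_{m-1}\cdots z_{m-p}}\right).$$
For all $z>0$ we have $1-z^{-p}\le z/\alpha_p$, with equality at $z^p=p+1$. Induction on $s$ gives $z_m\le\alpha'(\alpha'/\alpha_p)^s$ for $m\ge m_0+sp$. For large $J$, this contradicts $z_m>1$. ∎

#### The construction

Fix $J$ and $\delta\in(0,1)$, and let the integer $r$ be sufficiently large. Put
$$r_j=2^{j-1}r,\qquad R=\sum_{j=1}^Jr_j,\qquad w=\lceil3JR/\delta\rceil,\qquad\theta=2^{-2R},\qquad\eta=\frac1{16J}.$$
Note that $r_1+\dots+r_{j-1}=r_j-r$.

Let $F_j$ be the field with $2^{jw}$ elements, and let $\pi_j:F_j\to\{0,1\}^{r_j}$ be a surjective $\mathrm{GF}(2)$-linear map. The sets of *cause types* and *effect types* are
$$\mathcal X=\prod_{j=1}^JF_j,\qquad\mathcal Y=\prod_{j=1}^J\bigl(F_j\times\{0,1\}^{r_j}\bigr).$$
Types $x=(x_j)_j$ and $y=(a_j,b_j)_j$ *match* if $\pi_j(a_jx_j)=b_j$ for every $j$.

Each type has $B=16J|\mathcal X|$ *blocks*. For every cause block $u$ and effect block $v$, create a node $u_v$ in $u$ and a node $v_u$ in $v$. Add the edge $u_v\to v_u$ if their types match. Finally, connect the nodes of each type by a directed path that runs through its blocks one after another.

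The graph is acyclic and has maximum total degree three. Each side has $M=B^2|\mathcal X||\mathcal Y|$ nodes. Thus $n=2M$ and $|E|\le3M$. For fixed $J$ and $\delta$, we have $\log n=O(r)$.

Group cause nodes by $x_j$ and effect nodes by $(a_j,b_j)$. This is a summary with
$$k_j=2^{jw}(1+2^{r_j})\le2^{(1+\delta)jw}\tag{2}$$
clusters. It joins at most $2^{-jw}M^2$ pairs inside clusters and at most $2^{-r_j}M^2$ pairs between them. Therefore
$$\mathrm{OPT}(k_j)\le2^{1-r_j}M^2.\tag{3}$$
Call a summary *$j$-good* if its loss is at most $2^{r/2}\cdot2^{1-r_j}M^2$. Since $|E|\le3M$, a $j$-good summary joins at most $2^{r/2+2-r_j}M^2$ pairs.

**Lemma A.7.** Let $\mu$ be a distribution on $\mathcal X$ under which each value of each coordinate $l\ge j$ has probability at most $2^{-R}/J$. Then at least a $2^{r-r_j-1}$ fraction of the effect types match some type in the support of $\mu$.

*Proof.* Let $y$ be uniform. If $x_l\ne x_l'$, then $a_l(x_l-x_l')$ is uniform in $F_l$. It follows that
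$$\Pr[y\text{ matches }x]=2^{-R},\qquad\Pr[y\text{ matches }x\text{ and }x']=2^{-2R}\prod_{l:\,x_l=x_l'}2^{r_l}.$$
Let $f(y)$ be the $\mu$-measure of the types matching $y$. Two independent samples from $\mu$ agree in some coordinate $l\ge j$ with probability at most $2^{-R}$. Hence $\mathbb Ef=2^{-R}$ and
$$\mathbb Ef^2\le2^{-2R}\bigl(2^{r_j-r}+2^{-R}2^R\bigr)\le2^{-2R}\,2^{r_j-r+1}.$$
By Cauchy–Schwarz, $\Pr[f>0]\ge(\mathbb Ef)^2/\mathbb Ef^2\ge2^{r-r_j-1}$. ∎

In a given summary, a block is *intact* if it lies inside one cluster. A value of coordinate $l$ is *heavy* in a cluster if more than a $\theta$ fraction of the cluster's intact cause blocks have that value. A cluster has at most $1/\theta$ heavy values per coordinate. A cause block is *pinned at $l$* if it is intact and its $l$th coordinate is heavy in its cluster.

**Lemma A.8.** In a $j$-good summary with at most $|\mathcal X|$ clusters, all but a $1/(4J)$ fraction of the cause blocks are pinned at some $l\ge j$.

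*Proof.* Clusters meet each path in contiguous subpaths. So fewer than $|\mathcal X|=\eta B$ blocks of each type fail to be intact.

Call an intact cause block *loose* if it is pinned at no $l\ge j$. Call a cluster *diffuse* if more than an $\eta$ fraction of its intact cause blocks are loose. Loose blocks outside diffuse clusters make up at most an $\eta$ fraction of all cause blocks.

Let $A$ be diffuse, and let $\mu$ be the distribution of the type of a uniform loose block in $A$. Each value of a coordinate $l\ge j$ has probability at most $\theta/\eta\le2^{-R}/J$, so Lemma A.7 applies.

Suppose an intact effect block $v$ matches a loose block $u$ of $A$. The edge $u_v\to v_u$ then joins every node of $v$ to every cause node of $A$. Each cause node of $A$ is thus joined to at least
$$(1-\eta)2^{r-r_j-1}M\ge2^{r-r_j-2}M$$
effect nodes.

If diffuse clusters contain a fraction $\phi$ of the cause nodes, then $\phi\,2^{r-r_j-2}\le2^{r/2+2-r_j}$. Hence $\phi\le2^{4-r/2}\le\eta$. All cause blocks have the same size, so the three exceptional classes together have fraction at most $3\eta<1/(4J)$. ∎

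**Lemma A.9.** Given a merge sequence, let $s_j$ be the least size of a $j$-good summary in it. There is a bid set $S$ such that
$$\log_2s_j\ge(1-\delta)\,w\,\mathrm{pay}(S,j)\qquad\text{for all }j\in[J].$$

*Proof.* Let $Q_j$ be the summary of size $s_j$ in the sequence. It exists because the singleton partition is lossless. The loss thresholds decrease with $j$, so $Q_j$ refines $Q_i$ for $i\le j$. Let $J'$ be the number of indices with $s_j\le|\mathcal X|$. These indices are $1,\dots,J'$.

Choose a uniform cause block $u$, with type $x$. By Lemma A.8, the following holds with probability at least $3/4$:
$$\text{for every }j\le J',\ u\text{ is pinned in }Q_j\text{ at some }l_j\ge j.\tag{4}$$

For $j\le J'$ and $T\subseteq[J]$, let $D(j,T)$ be the event that $u$ is intact in $Q_j$ and, for each $l\in T$, is pinned at $l$ in one of $Q_1,\dots,Q_j$. Write $\Sigma T$ for the sum of the elements of $T$.

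The cluster of $u$ in $Q_j$ determines its clusters in $Q_1,\dots,Q_j$. On $D(j,T)$, it therefore leaves at most $J/\theta$ possibilities for each $x_l$ with $l\in T$. Since $(x_l)_{l\in T}$ is uniform on $2^{w\Sigma T}$ values,
$$\Pr[D(j,T)]\le s_j(J/\theta)^J\,2^{-w\Sigma T}.$$
The probability that $D(j,T)$ occurs for some pair $(j,T)$ with $s_j<2^{w(\Sigma T-\delta)}$ is thus at most
$$J2^J(J/\theta)^J2^{-\delta w}\le J(2J)^J2^{-JR}\le\tfrac12.$$
Fix a block $u$ that satisfies (4) and avoids all these events. Put $l_j=J$ for $j>J'$, and let $S=\{l_1,\dots,l_J\}$. This is a bid set because $l_J=J$.

For $j\le J'$, let $T=\{l_1,\dots,l_j\}$. The event $D(j,T)$ holds, so $\log_2s_j\ge w(\Sigma T-\delta)$. Every element of $S$ below $j$ belongs to $T$, because $l_i\ge i$. The first element of $S$ that is at least $j$ is at most $l_j$, which is a further element of $T$. Hence $\Sigma T\ge\mathrm{pay}(S,j)\ge1$, and the claim follows.

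For $j>J'$, we have $\log_2s_j>w(1+\dots+J)\ge w\,\mathrm{pay}(S,j)$. ∎

*Proof of Theorem 5.1(b).* Choose $\alpha<\alpha_p$ and $\delta$ with $\alpha(1-\delta)/(1+\delta)>\alpha_p-\varepsilon$. Take $J$ from Lemma A.6(a).

Given $p$ sequences, Lemma A.9 supplies $p$ bid sets. For some $j$, all of them pay more than $\alpha j$. By (2), every sequence then has $s_j>k_j^{\alpha_p-\varepsilon}$. So no summary in $\mathcal F$ with at most $k_j^{\alpha_p-\varepsilon}$ clusters is $j$-good. By (3),
$$L_{\mathcal F}(k_j^{\alpha_p-\varepsilon})>2^{r/2}\,\mathrm{OPT}(k_j).$$
Since $\log n=O(r)$, there is $\gamma>0$, independent of $r$, with $k_j\ge2^{r/2}\ge n^\gamma$. Letting $r$ grow gives infinitely many $n$. ∎

*Lower bound in Theorem 5.2.* Choose $\beta'\in(0,e)$ and $\delta$ with $\beta'(1-\delta)/(1+\delta)>\beta$. Take $J$ from Lemma A.6(b), applied to $\beta'$.

By Lemma A.9, a random sequence yields a random bid set, whose expected payment exceeds $\beta'j$ for some $j$. By (3), $\sigma(k_j)\ge s_j$. Lemma A.9 and (2) now give $\mathbb E\ln\sigma(k_j)>\beta\ln k_j$. ∎
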